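\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rad}{\mathrm{Rad}}

\title{The Radon-Kolmogorov-Smirnov Test in Any Dimension:\\
Optimal Power, Exact Moment Conditions, and the Null Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Radon-Kolmogorov-Smirnov (RKS) test compares two samples through the largest
mean difference of a ridge spline of degree $k$. \citet{paik} derived its null
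limit in fixed dimension, and proved that its permutation version has
asymptotically full power when both distributions have bounded support. We
sharpen these results for $k\ge1$. For equal sample sizes, the permutation test
detects every $Q\ne P$ if and only if $P$ has a finite moment of order $k$, with
no condition on $Q$. Under any moment of order greater than $k$, we determine the
minimax separation in RKS distance up to absolute constants. A trimmed RKS test
attains it, and so does the original test for comparable sample sizes and fixed
power. Finally, we show that the Gaussian approximation to the null distribution
holds in Wasserstein distance uniformly over all dimensions when $k\ge2$, and
that this is false when $k=1$.
\end{abstract}

\section{Introduction}

Given independent observations $x_1,\dots,x_m\sim P$ and $y_1,\dots,y_n\sim Q$ in
$\R^d$, the two-sample problem is to decide between
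\[
H_0:P=Q\quad\text{and}\quad H_1:P\neq Q.
\]
\citet{paik} approach it with the integral probability metric (IPM) over functions
whose Radon total variation of degree $k$ is at most one. Their representer
theorem identifies this IPM with
\[
\rho(P,Q)=\sup_{f\in\cG_k}|P(f)-Q(f)|,\qquad
\cG_k=\big\{f_{w,b}(x)=(w^\T x-b)_+^k:\ \|w\|=1,\ b\ge0\big\},
\]
where $\|\cdot\|$ is the Euclidean norm. The \emph{RKS statistic} is
$T=\rho(P_m,Q_n)$, with $P_m,Q_n$ the empirical distributions.

The main statistical guarantee in that paper is asymptotically full power against
a fixed alternative. It is proved for deterministic thresholds under more than
$2k$ moments (their Theorem 6), and for the permutation test, which is the one
used in practice, under bounded support (their Theorem 7). The null limit (their
Theorem 5) also assumes more than $2k$ moments. The dimension is fixed in all
three results, because the proofs use bracketing bounds that grow with $d$. Here
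we determine which of these restrictions are needed. We take $k\ge1$ throughout;
for $k=0$ the class consists of halfspace indicators and is covered by
Vapnik-Chervonenkis (VC) theory.

\paragraph{Summary of contributions.}
Our results are the following.
\begin{itemize}
\item We bound the Rademacher complexity of $\cG_k$ on arbitrary data with an
absolute constant (Theorem \ref{thm:rad}).

\item Suppose that $m\ge n$ and that both distributions satisfy
$\E\|x\|^p\le M^p$ for some $p>k$. We show that the smallest RKS distance
detectable at level $\alpha$ with power $1-\beta$ is
\[
M^k\Big(\frac{\log(1/(\alpha\beta))}{n}\Big)^{\min\{1/2,\,1-k/p\}},
\]
for $\log(1/(\alpha\beta))\le n$, up to constants that depend on no parameter
(Theorems \ref{thm:power} and \ref{thm:lower}).

\item We give a necessary and sufficient condition for the permutation test to
have asymptotically full power against every alternative (Theorem
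\ref{thm:consistency}). Bounded support of both distributions is replaced by a
finite moment of order $k$ of just one.

\item We prove a dimension-free Gaussian approximation under the null for $k\ge2$
(Theorem \ref{thm:null}), and give a counterexample for $k=1$ (Theorem
\ref{thm:relu}).
\end{itemize}

\paragraph{Related work.}
For $k=1$ and data in the unit ball, \citet{park25} prove dimension-free
concentration of a ReLU IPM. \citet{park26} derive the null limit and local power
of a related test, again on the ball and in fixed dimension. \citet{boed} obtains
a dimension-free $n^{-1/2}$ rate, given more than two moments, for the max-sliced
1-Wasserstein distance, which dominates $\rho$ when $k=1$. Rademacher bounds for
ridge splines on bounded domains follow from contraction \citep{siegel}.

Finite-sample power of permutation tests is studied by \citet{kbw} and
\citet{kent}, and for IPMs over bounded classes by \citet{ms}. For bounded data,
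these tools already lead to a dimension-free $n^{-1/2}$ separation rate. The new
content of Theorem \ref{thm:power} is the full range of moment assumptions,
including infinite variance, with constants free of $k$ and $p$. Its rate is the
one known for estimating a single heavy-tailed mean \citep{dllo}, and the use of
trimming to reach optimal confidence comes from that literature \citep{lm}.

General Gaussian approximations for suprema depend on metric entropy \citep{cck},
or on continuity conditions and the variance of the Gaussian supremum
\citep{giessing}. \citet{lem} obtain dimension-free results for sample covariance
matrices under eigenvalue decay. Theorem \ref{thm:null} assumes only a moment of
the norm. Its proof uses the variational method of \citet{cg} and
\citet{zhiv}, together with a soft-max approximation as in \citet{cck}.

\section{The RKS test in finite samples}

Write $z=(x_1,\dots,x_m,y_1,\dots,y_n)$ for the pooled data and $z_\pi$ for its
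rearrangement by a permutation $\pi$. For independent uniform permutations
$\pi_1,\dots,\pi_B$, set
\begin{equation}\label{eq:pval}
\hat p=\frac{1+\sum_{j=1}^B\one\{T(z_{\pi_j})\ge T(z)\}}{B+1}.
\end{equation}
The \emph{RKS test} rejects when $\hat p\le\alpha$. It has level $\alpha$, and this
remains true with any statistic in place of $T$ \citep{hg}. We always assume
$B+1\ge1/\alpha$, without which rejection is impossible. Our results also hold for
the p-value computed from all permutations.

We put $F(x)=\|x\|^k$. Every $f\in\cG_k$ satisfies $0\le f\le F$, and in
particular $f(0)=0$. The letter $C$ denotes absolute constants, which may change
from line to line.

\subsection{Ridge splines have dimension-free complexity}

All of our upper bounds rest on the next inequality, proved in Appendix
\ref{app:rad}. Here and below, the $\eps_i$ are independent uniform signs.

\begin{theorem}\label{thm:rad}
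For all $k,d\ge1$, $z_1,\dots,z_N\in\R^d$ and $a_1,\dots,a_N\in\R$,
\[
\E\sup_{f\in\cG_k}\Big|\sum_i\eps_ia_if(z_i)\Big|
\le 8\Big(\sum_ia_i^2\|z_i\|^{2k}\Big)^{1/2}.
\]
\end{theorem}

By homogeneity, the supremum is unchanged if we allow $\|w\|\le1$.

\subsection{The RKS test attains the minimax rate}

Fix $\alpha,\beta\in(0,1/4]$ and $p>k$, and label the samples so that $m\ge n$.
Let $\mathcal P_p(M)$ be the set of distributions on $\R^d$ with
$\E\|x\|^p\le M^p$, and write
\[
\gamma=\min\Big\{\frac12,1-\frac kp\Big\},\qquad
\ell=\log\frac1{\alpha\beta},\qquad L=\log\frac{64}{\alpha\beta}.
\]
We also consider a \emph{trimmed RKS statistic}. In each sample, of size
$n'\in\{m,n\}$, it moves the $\min\{n',\lfloor3n'L/n\rfloor\}$ points of largest
norm to the origin, breaking ties by position, and then evaluates $T$. The trimmed
test uses this statistic in \eqref{eq:pval}, trimming anew after each permutation.
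It requires no knowledge of $p$ or $M$.

\begin{theorem}\label{thm:power}
There is an absolute constant $C$ such that the following holds for all
$k,d\ge1$. Suppose that $P,Q\in\mathcal P_p(M)$ and
\begin{equation}\label{eq:sep}
\rho(P,Q)\ge C\,\Lambda^{1-\gamma}M^k(\ell/n)^\gamma .
\end{equation}
\begin{enumerate}[(i)]
\item If $\Lambda=\beta^{-1}\min\{m/n,1/\alpha\}$, the RKS test has power at least
$1-\beta$.
\item If $\Lambda=1$, the trimmed RKS test has power at least $1-\beta$.
\item If $\Lambda=1$ and $P,Q$ are supported in $\{\|x\|\le M\}$, the RKS test has
power at least $1-\beta$.
\end{enumerate}
\end{theorem}

No test can do better, even in one dimension.

\begin{theorem}\label{thm:lower}
For all $k,d\ge1$ there are $P,Q\in\mathcal P_p(M)$ with
$\rho(P,Q)\ge\frac15M^k\min\{1,\ell/n\}^\gamma$ against which every test of level
$\alpha$ has power less than $1-\beta$.
\end{theorem}

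The proofs are in Appendices \ref{app:power} and \ref{app:lower}. The trimmed test
is thus minimax optimal, up to an absolute constant, in all of
$m,n,d,k,p,M,\alpha,\beta$. For fixed $\beta$ the original test is optimal too,
provided that $m/n$ is bounded or $\alpha$ is fixed.

For comparison, the finite-sample bound behind Theorem 7 of \citet{paik} assumes
bounded support and requires a separation of
\[
C_{M,d,k}\,n^{-1/2}\big(\log(m+n)+\log(1/\alpha)+\beta^{-1/(2k+1)}\big).
\]
Part (iii), with $p=2k$, replaces this by $CM^k\sqrt{\ell/n}$.

\section{Asymptotics}

\subsection{An exact condition for full power}

The population distance is guaranteed to exist only when both distributions have
$k$ moments. The permutation test needs less than this.

\begin{theorem}\label{thm:consistency}
Fix $k,d\ge1$, $\alpha\in(0,1/2)$ and a distribution $P$ on $\R^d$.
\begin{enumerate}[(i)]
\item If $\E_P\|x\|^k<\infty$, then for every distribution $Q\ne P$, the power of
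the RKS test tends to $1$ as $m\ge n\to\infty$.
\item If $\E_P\|x\|^k=\infty$, there is a $Q\ne P$ such that, as $m=n\to\infty$,
the power of the RKS test has limit inferior at most $1-(1/2-\alpha)/e$.
\end{enumerate}
In particular, for $m=n$, the test is consistent against every $Q\ne P$ if and
only if $\E_P\|x\|^k<\infty$.
\end{theorem}

The proof is in Appendix \ref{app:consistency}. If both distributions have $k$
moments, then by symmetry (i) gives consistency for arbitrary $m,n\to\infty$.

\subsection{The null distribution in arbitrary dimension}

Suppose $P(F^2)<\infty$. Let $\G_P$ be the mean-zero Gaussian process on $L^2(P)$
with covariance $P(fg)-P(f)P(g)$,\footnote{The covariance displayed before Theorem
5 of \citet{paik} omits the term $P(f)P(g)$. It is needed, as the central limit
theorem for a single $f$ shows.} and define
\[
Z=\sqrt{\frac{mn}{m+n}}\,T,\qquad G^*=\sup_{f\in\cG_k}|\G_P(f)|.
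\]
For fixed $P=Q$, the convergence in distribution of $Z$ to $G^*$ under $2k$ moments
follows from VC theory. That argument gives no uniformity in $d$. Let $W_1$ denote
the 1-Wasserstein distance between the laws of two real random variables.

\begin{theorem}\label{thm:null}
Let $k\ge2$, $d\ge1$, $m\ge n$ and $P=Q$. For every $R>0$,
\[
W_1(Z,G^*)\le Ck^2R^kn^{-1/13}
+32\big(\E_P\big[\|x\|^{2k}\one\{\|x\|>R\}\big]\big)^{1/2}.
\]
In particular, if $P\in\mathcal P_p(M)$ with $p>2k$, then
$W_1(Z,G^*)\le Ck^2M^kn^{-(1-2k/p)/13}$.
\end{theorem}

The moment assumption of \citet{paik} therefore gives a polynomial rate, however
fast $d$ grows with $n$. The restriction on the degree is necessary, even for data
on the unit sphere.

\begin{theorem}\label{thm:relu}
Let $k=1$, fix any $m=n$, and let $P=Q$ be uniform on
$\{\pm e_1,\dots,\pm e_d\}$. As $d\to\infty$,
\[
Z\to\frac1{\sqrt2}=0.707\ldots\quad\text{and}\quad
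G^*\to\Big(\frac38+\frac1{4\pi}\Big)^{1/2}=0.674\ldots
\]
in probability. Hence $W_1(Z,G^*)>0.03$ for large $d$, and the test that compares
$Z$ with a fixed quantile of $G^*$ has type I error tending to $1$.
\end{theorem}

These results are proved in Appendices \ref{app:null} and \ref{app:relu}. The
degree matters because, for $k\ge2$, a ridge spline has a Lipschitz derivative. It
can then be linearized in all but a few principal directions. Maximizing the
linear part produces a Euclidean norm, and Euclidean norms obey a dimension-free
central limit theorem.

\section{Discussion}

Our finite-sample bounds depend on the dimension only through moments of $\|x\|$.
These moments may themselves grow with $d$, and smaller models, such as isotropic
Gaussian ones, may allow better rates than $\mathcal P_p(M)$. We do not expect the
exponent $1/13$ to be sharp. Turning Theorem \ref{thm:null} into a statement about
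rejection probabilities also requires anti-concentration of $G^*$, which depends
on $P$. Lastly, as in the theory of \citet{paik}, $T$ is the exact maximum. The
power of versions computed by local optimization remains to be understood.

\begin{thebibliography}{99}
\bibitem[Bach(2010)]{bach} F. Bach. Self-concordant analysis for logistic
regression. \emph{Electronic Journal of Statistics}, 4, 2010.
\bibitem[Boedihardjo(2024)]{boed} M. Boedihardjo. Sharp bounds for max-sliced
Wasserstein distances. arXiv:2403.00666, 2024.
\bibitem[Catoni and Giulini(2017)]{cg} O. Catoni and I. Giulini. Dimension-free
PAC-Bayesian bounds for matrices, vectors, and linear least squares regression.
arXiv:1712.02747, 2017.
\bibitem[Chernozhukov et~al.(2014)]{cck} V. Chernozhukov, D. Chetverikov, and K.
Kato. Gaussian approximation of suprema of empirical processes. \emph{Annals of
Statistics}, 42, 2014.
\bibitem[Devroye et~al.(2016)]{dllo} L. Devroye, M. Lerasle, G. Lugosi, and R.
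Oliveira. Sub-Gaussian mean estimators. \emph{Annals of Statistics}, 44, 2016.
\bibitem[Freedman(1975)]{freedman} D. Freedman. On tail probabilities for
martingales. \emph{Annals of Probability}, 3, 1975.
\bibitem[Giessing(2023)]{giessing} A. Giessing. Gaussian and bootstrap
approximations for suprema of empirical processes. arXiv:2309.01307, 2023.
\bibitem[Hemerik and Goeman(2018)]{hg} J. Hemerik and J. Goeman. Exact testing
with random permutations. \emph{Test}, 27, 2018.
\bibitem[Kent et~al.(2025)]{kent} A. Kent, T. Berrett, and Y. Yu. Locally
differentially private two-sample testing. arXiv:2505.24811, 2025.
\bibitem[Kim et~al.(2022)]{kbw} I. Kim, S. Balakrishnan, and L. Wasserman. Minimax
optimality of permutation tests. \emph{Annals of Statistics}, 50, 2022.
\bibitem[Ledoux and Talagrand(1991)]{lt} M. Ledoux and M. Talagrand.
\emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[Lopes et~al.(2019)]{lem} M. Lopes, N. B. Erichson, and M. Mahoney.
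Bootstrapping the operator norm in high dimensions: Error estimation for
covariance matrices and sketching. arXiv:1909.06120, 2019.
\bibitem[Lugosi and Mendelson(2021)]{lm} G. Lugosi and S. Mendelson. Robust
multivariate mean estimation: The optimality of trimmed mean. \emph{Annals of
Statistics}, 49, 2021.
\bibitem[Maillard and Saumard(2026)]{ms} G. Maillard and A. Saumard. Concentration
of the bootstrap empirical process, with applications to statistical inference.
arXiv:2603.29415, 2026.
\bibitem[Paik et~al.(2023)]{paik} S. Paik, M. Celentano, A. Green, and R. J.
Tibshirani. Integral probability metrics meet neural networks: The
Radon-Kolmogorov-Smirnov test. arXiv:2309.02422, 2023.
\bibitem[Park and Kim(2026)]{park26} Y. Park and Y. Kim. A nonparametric
two-sample test using a parametric integral probability metric. arXiv:2606.16941,
2026.
\bibitem[Park et~al.(2025)]{park25} Y. Park, K. Kim, I. Kong, and Y. Kim. ReLU
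integral probability metric and its applications. arXiv:2504.18897, 2025.
\bibitem[Shalev-Shwartz et~al.(2011)]{sss} S. Shalev-Shwartz, O. Shamir, and K.
Sridharan. Learning kernel-based halfspaces with the 0-1 loss. \emph{SIAM Journal
on Computing}, 40, 2011.
\bibitem[Siegel et~al.(2021)]{siegel} J. Siegel, Q. Hong, X. Jin, W. Hao, and J.
Xu. Greedy training algorithms for neural networks and applications to PDEs.
arXiv:2107.04466, 2021.
\bibitem[Yurinskii(1974)]{yur} V. Yurinskii. Exponential bounds for large
deviations. \emph{Theory of Probability and its Applications}, 19, 1974.
\bibitem[Zhivotovskiy(2024)]{zhiv} N. Zhivotovskiy. Dimension-free bounds for sums
of independent matrices and simple tensors via the variational principle.
\emph{Electronic Journal of Probability}, 29, 2024.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:rad}}\label{app:rad}

We use the contraction principle \citep[Chapter 4]{lt}: if each $\phi_i$ is
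$L_i$-Lipschitz and $t$ ranges over a bounded subset of $\R^N$, then
$\E\sup_t\sum_i\eps_i\phi_i(t_i)\le\E\sup_t\sum_i\eps_iL_it_i$. When
$\phi_i(0)=0$, the same holds with absolute values and an extra factor of $2$.

Assume without loss of generality that $a_i\ge0$ and $z_i\ne0$. Put $r_i=F(z_i)$,
$s_i(w)=(w^\T z_i)_+^k\in[0,r_i]$ and $V=(\sum_ia_i^2r_i^2)^{1/2}$.

We have $f_{w,b}(z_i)=h_b(s_i(w))$, where $h_b(s)=(s^{1/k}-b)_+^k$. The derivative
of $h_b$ is $\one\{s>b^k\}(1-bs^{-1/k})^{k-1}$, which is nondecreasing with limit
$1$. Hence $h_b(s)=\int(s-c)_+\,\de\nu_b(c)$ for a probability measure $\nu_b$ on
$[0,\infty)$. It therefore suffices to bound
$\E\sup_{w,c}|\sum_i\eps_ia_i(s_i(w)-c)_+|$.

This sum vanishes for large $c$, so dropping the absolute value costs a factor of
at most $2$. Since $(s_i-c)_+=(s_i-\min\{c,r_i\})_+$, contraction gives the bound
\[
2\,\E\sup_w\sum_i\eps_ia_is_i(w)+2\,\E\sup_{c\ge0}\sum_i\eps_ia_i\min\{c,r_i\}.
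\]
We show that each expectation is at most $2V$.

For the first we pass to the feature space of a polynomial kernel, in the spirit
of \citet{sss}. For unit $w$ let $\Phi(w)=2^{-k/2}(1,w)^{\otimes k}$, which is a
unit vector. With $u_i=z_i/\|z_i\|$ we have
$\langle\Phi(w),\Phi(u_i)\rangle=((1+w^\T u_i)/2)^k\in[0,1]$, so
\[
s_i(w)=r_i\,g\big(\langle\Phi(w),\Phi(u_i)\rangle\big),\qquad
g(s)=(2s^{1/k}-1)_+^k.
\]
The derivative $g'(s)=2\cdot\one\{s>2^{-k}\}(2-s^{-1/k})^{k-1}$ lies in $[0,2]$ for
$s\le1$. By contraction, the first expectation is at most
$2\E\|\sum_i\eps_ia_ir_i\Phi(u_i)\|\le2V$.

For the second, order the points so that $r_1\le\dots\le r_N$. Then
$\min\{c,r_i\}=r_i\min\{1,c/r_i\}$, and the last factor lies in $[0,1]$ and is
nonincreasing in $i$. Summation by parts bounds the supremum by
$\max_j|\sum_{i\le j}\eps_ia_ir_i|$. Its mean is at most $2V$ by Doob's $L^2$
inequality. \qed

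\section{Proof of Theorem \ref{thm:power}}\label{app:power}

\subsection{Preliminaries}

Let $\pi$ be a uniform permutation independent of $z$.

\begin{lemma}\label{lem:mc}
Let $\hat p$ be computed from a statistic $S$, and let $E$ be an event determined
by $z$. Then
\[
\P(\hat p>\alpha)\le\P(E^c)+\frac2\alpha\,\P\big(E,\ S(z_\pi)\ge S(z)\big).
\]
\end{lemma}

\begin{proof}
If $\hat p>\alpha$, the sum in \eqref{eq:pval} is at least
$\lfloor\alpha(B+1)\rfloor\ge\alpha B/2$. Apply Markov's inequality to this sum
times $\one_E$. If all permutations are used, apply it to $\hat p\one_E$.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $z_1,\dots,z_N$ be independent, with $F(z_i)\le\tau$ and $\E F(z_i)^2\le s^2$.
Let $D=\sup_{f\in\cG_k}|N^{-1}\sum_i(f(z_i)-\E f(z_i))|$. Then
$\E D\le16s/\sqrt N$. For $L\ge1$, we have $D\le C(s\sqrt{L/N}+\tau L/N)$ with
probability at least $1-e^{-L}$.
\end{lemma}

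\begin{proof}
Symmetrization and Theorem \ref{thm:rad} bound the mean. For the deviation we
follow \citet{yur}. Replacing $z_i$ by $z_i'$ changes $D$ by at most
$(F(z_i)+F(z_i'))/N$. So the increments of the Doob martingale of $D$ are at most
$(F(z_i)+\E F(z_i))/N\le2\tau/N$ in absolute value, and their conditional variances
sum to at most $4s^2/N$. The inequality of \citet{freedman} gives
$\P(D-\E D\ge t)\le\exp(-Nt^2/(8s^2+4\tau t))$, and the claim follows.
\end{proof}

We call the first $m$ and last $n$ entries of $z_\pi$ its two \emph{groups}. Let
$J$ be the number of $x$'s in the second group. Given $\pi$, the expected
difference between the empirical distributions of the groups is
\[
c_\pi(P-Q),\qquad c_\pi=1-J(1/m+1/n).
\]
The identity permutation has $c_{\mathrm{id}}=1$. For uniform $\pi$, the count $J$
is hypergeometric with mean $mn/(m+n)$, so $|c_\pi|\le2|J-\E J|/n$. Hoeffding's
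inequality for sampling without replacement gives
\begin{equation}\label{eq:cpi}
\P(|c_\pi|>t)\le2e^{-nt^2/2}.
\end{equation}

\subsection{Main argument}

Rescale so that $M=1$, and put $q=1/(1-\gamma)=\min\{2,p/k\}$. Then
$P(F^q),Q(F^q)\le1$ and $\rho=\rho(P,Q)\le1$. Since $L\le3\ell$, condition
\eqref{eq:sep} with $C$ large forces $n\ge8L$. Define
\[
\tau=(\Lambda n/L)^{1/q},\qquad
r=\tau L/n=\Lambda\tau^{1-q}=\Lambda^{1-\gamma}(L/n)^\gamma .
\]
Let $\bar z_i=z_i\one\{F(z_i)\le\tau\}$, and let $\bar\rho$ be the RKS distance
between the two truncated laws. We have
$\E[F(z_i)\one\{F(z_i)>\tau\}]\le\tau^{1-q}$, so $\bar\rho\ge\rho-2r$.

Lemma \ref{lem:conc} applies to the $\bar z_i$ with $s^2=\tau^{2-q}$, for which
$s\sqrt{L/n}\le r$. Apply it to both groups of $\bar z$ and, conditionally on
$\pi$, to both groups of $\bar z_\pi$. Together with \eqref{eq:cpi} for $t=1/2$,
this shows that with probability at least $1-6e^{-L}$,
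\begin{equation}\label{eq:gap}
T(\bar z)\ge\bar\rho-Cr\quad\text{and}\quad T(\bar z_\pi)\le\bar\rho/2+Cr .
\end{equation}

Let $S$ be the statistic used by the test. We claim that there is an event $E$
determined by $z$, with $\P(E^c)\le\beta/2$, on which
\begin{equation}\label{eq:close}
|S(z)-T(\bar z)|+|S(z_\pi)-T(\bar z_\pi)|\le Cr
\end{equation}
holds outside a set of probability $4e^{-L}$. When \eqref{eq:gap} and
\eqref{eq:close} both hold, $S(z)-S(z_\pi)\ge\rho/2-Cr$, which is positive if the
constant in \eqref{eq:sep} is large enough. Lemma \ref{lem:mc} then bounds the type
II error by $\beta/2+20e^{-L}/\alpha\le\beta$. It remains to prove the claim. We
take $E$ to be the whole space except in the first case below.

\paragraph{Case (i), $\Lambda=m/(n\beta)$.}
Each term in \eqref{eq:close} is at most
$W=n^{-1}\sum_{i=1}^{m+n}F(z_i)\one\{F(z_i)>\tau\}$, and
$\E W\le2(m/n)\tau^{1-q}=2\beta r$. Take $E=\{W\le4r\}$.

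\paragraph{Case (i), $\Lambda=1/(\alpha\beta)$.}
Given $\pi$, each term has mean at most $2\tau^{1-q}=2\alpha\beta r$. It therefore
exceeds $128r$ with probability at most $e^{-L}$.

\paragraph{Case (ii).}
Here $\P(F(z_i)>\tau)\le L/n$. Given $\pi$, the number of points with $F>\tau$ in a
group of size $n'$ is a sum of independent indicators with mean at most
$\mu=n'L/n\ge L$. By Chernoff's bound, it reaches $3\mu$ with probability at most
$e^{(e-1)\mu-3\mu}\le e^{-L}$. Otherwise trimming removes all of these points, and
at most $3\mu$ further points, each with $F\le\tau$. The trimmed and truncated group
means of every $f$ then differ by at most $3\mu\tau/n'=3r$. A union bound over the
four groups proves the claim.

\paragraph{Case (iii).}
Here $\tau\ge1$, so $\bar z=z$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

This is a standard two-point argument. Let $M=1$ and $\eta=\min\{1/4,\ell/(6n)\}$.
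Let $P$ and $Q$ put masses $a$ and $a'$ at $Re_1$, and the rest at the origin,
where
\[
(a,a',R)=\begin{cases}(2\eta,\ \eta,\ (2\eta)^{-1/p}),&p\le2k,\\
(1/2,\ (1-\sqrt\eta)/2,\ 1),&p>2k.\end{cases}
\]
Both laws lie in $\mathcal P_p(1)$, and
$\rho(P,Q)\ge(a-a')R^k\ge\eta^\gamma/2\ge\frac15\min\{1,\ell/n\}^\gamma$. Their
symmetrized Kullback-Leibler divergence is
\[
(a-a')\log\frac{a(1-a')}{a'(1-a)}\le\frac{(a-a')^2}{a'(1-a)}\le2\eta .
\]
So the symmetrized divergence between $P^{m}\otimes P^{n}$ and
$P^{m}\otimes Q^{n}$ is at most $\ell/3$. If a test had errors at most $\alpha$ and
$\beta$, data processing would bound it below by
\[
(1-\alpha-\beta)\log\frac{(1-\alpha)(1-\beta)}{\alpha\beta}
\ge\frac12\Big(\ell-\log\frac{16}9\Big)\ge\frac{3\ell}8,
\]
where we used $\ell\ge\log16$. This is a contradiction. \qed

\section{Proof of Theorem \ref{thm:consistency}}\label{app:consistency}

\subsection{Sufficiency}

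By Lemma \ref{lem:mc}, it is enough to prove $\P(T(z_\pi)\ge T(z))\to0$.

\paragraph{Case $Q(F)<\infty$.}
For distinct distributions with finite moments of order $k$, we have
$\rho=\rho(P,Q)>0$ \citep[Theorems 3 and 4]{paik}. Truncate at a fixed level $\tau$
and apply Lemma \ref{lem:conc}. For every fixed permutation $\pi$, this gives
\[
\E\big|T(z_\pi)-|c_\pi|\rho\big|\le32\tau/\sqrt n+4(P+Q)(F\one\{F>\tau\}).
\]
Let $n\to\infty$ and then $\tau\to\infty$. By \eqref{eq:cpi}, $T(z)\to\rho$ and
$T(z_\pi)\to0$ in probability.

\paragraph{Case $Q(F)=\infty$.}
For $A\subseteq[n]=\{1,\dots,n\}$, put $U_A(w)=\sum_{j\in A}(w^\T y_j)_+^k$ and
$U_A^*=\max_{\|w\|=1}U_A(w)$, and write $U^*=U^*_{[n]}$. Averaging over
$w=\pm e_i$ shows that $U^*\ge c_0\sum_jF(y_j)$, with $c_0=d^{-k/2}/(2d)$. In
particular $U^*/n\to\infty$. We claim that
\begin{equation}\label{eq:loss}
(U^*-U_A^*)/n\to\infty\ \text{in probability, uniformly over deterministic $A$
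with $|A^c|\ge n/4$.}
\end{equation}

Define $\eta$ by $(2\eta)^k=c_0/2$, and partition the sphere into finitely many
Borel cells of diameter at most $\eta$. Call a cell \emph{heavy} if the cone $K$
over it has $Q(F\one_K)=\infty$. Let $\Sigma$ be the sum of $F(y_j)$ over the points
in the other cones, so that $\E\Sigma=O(n)$. Fix a unit vector $w$. If
$w^\T u\ge2\eta$ for some $u$ in a heavy cell, then $w^\T u\ge\eta$ on that whole
cell, and
\[
U^*-U_A(w)\ge U_{A^c}(w)\ge\eta^k\sum_{j\notin A}F(y_j)\one_K(y_j).
\]
Otherwise $U_A(w)\le(2\eta)^k\sum_jF(y_j)+\Sigma\le U^*/2+\Sigma$, and
$U^*-U_A(w)\ge U^*/2-\Sigma$. These finitely many lower bounds do not involve $w$.
After division by $n$, each tends to infinity by the law of large numbers. This
proves \eqref{eq:loss}.

Now let $A$ index the $y$'s that $\pi$ places in the second group. The absolute
difference of two nonnegative numbers is at most their maximum, and
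$f_{w,b}\le f_{w,0}$. The $x$'s contribute at most $P(F)$ in expectation to each
group mean of $F$. Therefore
\[
T(z_\pi)\le\max\{U_A^*/n,\ U_{A^c}^*/m\}+O_\P(1),\qquad T(z)\ge U^*/n-O_\P(1).
\]
The set $A$ is independent of the data, and $|A|/n-n/(m+n)\to0$ in probability.
Thus $|A^c|\ge n/4$ with probability tending to one, and \eqref{eq:loss} handles the
first term in the maximum. If $m\ge2n$, the second term is at most $U^*/(2n)$. If
$m<2n$, then $|A|\ge n/4$ with probability tending to one, and we apply
\eqref{eq:loss} to $A^c$, using $m\ge n$. In all cases $T(z)-T(z_\pi)\to\infty$ in
probability.

\subsection{Necessity}

Since $P(F)=\infty$, some $u\in\{\pm e_1,\dots,\pm e_d\}$ satisfies
$\E_P(u^\T x-c)_+^k=\infty$ for every $c$. Start from $n_0=R_0=1$, and for $j\ge1$
make three choices in turn.
\begin{enumerate}
\item Choose $n_j\ge4^jn_{j-1}$ so that, with probability at least $1-1/j$,
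\[
\sum_{i\le n_j}(u^\T x_i-1-R_{j-1})_+^k\ge n_jR_{j-1}^k .
\]
\item Choose $K_j\ge1$ so that $\max_{i\le n_j}\|x_i\|\le K_j$ with probability at
least $1-1/j$.
\item Choose $R_j$ with $P(\{R_ju\})=0$ and
$R_j^k\ge n_jK_j^k+2K_j^2n_jR_{j-1}^k$.
\end{enumerate}
Let $Q$ put mass $1/n_j$ at $R_ju$ for each $j\ge1$. Put its remaining mass, which
is at least $2/3$, at the origin. Then $Q\ne P$.

Take $m=n=n_j$. Let $E_j$ be the event that the inequalities in items 1 and 2 hold,
exactly one $y$ equals $R_ju$, no $y$ lies further out, and at least $n/2$ of the
$y$'s are zero. Then $\P(E_j)\to1/e$. We call the observation at $R_ju$ the
\emph{outlier}.

\paragraph{The observed statistic.}
We show that $nT(z)\le R_j^k$ on $E_j$. Let $f=f_{w,b}$. We have
$nP_n(f)\le nK_j^k\le R_j^k$, so it remains to bound $n(Q_n-P_n)(f)$.

Suppose first that $\|w-u\|\le1/K_j$, so that $w^\T x_i\ge u^\T x_i-1$. If
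$b\le R_{j-1}$, item 1 shows that $\sum_if(x_i)$ is at least the sum of $f$ over the
$y$'s other than the outlier. If $b>R_{j-1}$, the latter sum is zero. Either way
$n(Q_n-P_n)(f)\le R_j^k$.

If instead $\|w-u\|>1/K_j$, then $w^\T u\le1-1/(2K_j^2)$, and item 3 gives
\[
nQ_n(f)\le\big(1-1/(2K_j^2)\big)R_j^k+nR_{j-1}^k\le R_j^k .
\]

\paragraph{The permuted statistic.}
Fix $z\in E_j$. Let $s_i=\pm1$ record the group to which $\pi$ sends $z_i$, and let
$s_*$ be the sign of the outlier. Let $I$ index the outlier and the $y$'s at the
origin. Evaluating at $f_{u,0}$ gives
\[
nT(z_\pi)\ge R_j^k+s_*D,\qquad D=\sum_{i\notin I}s_if_{u,0}(z_i).
\]
The signs outside $I$ determine $D$. They also determine the average $\bar s$ of the
signs in $I$, which is the conditional mean of $s_*$. The signs are centered and
negatively correlated, so $\E|\bar s|\le|I|^{-1/2}$. Hence
\[
\E[\hat p\mid z]\ge\P(T(z_\pi)\ge T(z)\mid z)\ge\P(s_*D\ge0\mid z)
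\ge\tfrac12\big(1-\sqrt{2/n}\big).
\]
Since $\hat p\le1$, we have $\P(\hat p>\alpha\mid z)\ge\E[\hat p\mid z]-\alpha$.
Along $n=n_j$ this gives $\liminf_j\P(\hat p>\alpha)\ge(1/2-\alpha)/e$. \qed

\section{Proof of Theorem \ref{thm:null}}\label{app:null}

\subsection{A central limit theorem for maxima of Euclidean norms}

For $K\ge2$ and $\zeta=(\zeta_j^0,\zeta_j^1)_{j\le K}\in(\R\times\R^{d'})^K$, put
$\|\zeta\|_*=\max_j(|\zeta_j^0|+\|\zeta_j^1\|)$. Call a finite sequence $(a_i)$
\emph{admissible} if $\sum_ia_i^2=1$ and $\max_i|a_i|\le n^{-1/2}$.

\begin{lemma}\label{lem:clt}
Let $Y_i$ be i.i.d.\ and centered, with $\|Y_i\|_*\le1$. Let $\Gamma$ be a centered
Gaussian vector with the same covariance, and suppose $\E\|\Gamma\|_*\le1$. If
$(a_i)$ is admissible, $\delta>0$ and $\kappa=\log(2K)/\delta\le\sqrt n$, then
\[
W_1\Big(\Big\|\sum_ia_iY_i\Big\|_*,\ \|\Gamma\|_*\Big)
\le C\Big(\delta+\frac{\delta^{-2}+\kappa}{\sqrt n}\Big).
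\]
\end{lemma}

\begin{proof}
Define
\[
g_{j,\pm}(\zeta)=\pm\zeta_j^0+(\delta^2+\|\zeta_j^1\|^2)^{1/2},\qquad
H=\kappa^{-1}\log\sum_{j,\pm}e^{\kappa g_{j,\pm}},
\]
so that $0\le H-\|\cdot\|_*\le2\delta$. Let primes denote derivatives along a line
$t\mapsto\zeta+tX$. Along this line each square root has the form
$N=(c^2+\|X_j^1\|^2(t-t_0)^2)^{1/2}$ with $c\ge\delta$, and $N'''=-3N'N''/N$. So each
$g=g_{j,\pm}$ satisfies $|g'|\le\|X\|_*$, $g''\ge0$ and
$|g'''|\le3\|X\|_*g''/\delta$.

Write $\langle\cdot\rangle$ for the average with weights proportional to
$e^{\kappa g}$, and $\tilde g=g'-\langle g'\rangle$. Then
\[
H'=\langle g'\rangle,\qquad H''=\langle g''\rangle+\kappa\langle\tilde g^2\rangle,
\qquad H'''=\langle g'''\rangle+3\kappa\langle\tilde gg''\rangle
+\kappa^2\langle\tilde g^3\rangle .
\]
As $\kappa\ge1/\delta$, we obtain $|H'|\le\|X\|_*$ and $|H'''|\le9\kappa\|X\|_*H''$.
The latter is a self-concordance bound in the sense of \citet{bach}. It implies
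$H''(t)\le e^{9\|X\|_*}H''(0)$ for $|t|\le n^{-1/2}$.

Let $h$ be 1-Lipschitz, and let $h_\delta$ be its convolution with
$\mathcal N(0,\delta^2)$. Then $|h_\delta-h|\le\delta$ and
$|h_\delta^{(l)}|\le C\delta^{1-l}$ for $l=1,2,3$. For $\Psi=h_\delta\circ H$ and
$|t|\le n^{-1/2}$, the chain rule gives
\begin{equation}\label{eq:third}
|\Psi'''(t)|\le C\delta^{-2}\|X\|_*^3+C\kappa\,e^{10\|X\|_*}\,\nabla^2H(\zeta)[X,X].
\end{equation}

Let $\Gamma_0,\Gamma_1,\dots$ be independent copies of $\Gamma$. At a cost of
$C\delta$, it suffices to compare $\E\Psi(\delta\Gamma_0+\sum_ia_iY_i)$ with
$\E\Psi(\delta\Gamma_0+\sum_ia_i\Gamma_i)$. We use Lindeberg's method. Put
\[
\zeta_{(i)}=\delta\Gamma_0+\sum_{l<i}a_l\Gamma_l+\sum_{l>i}a_lY_l,
\]
and expand $\Psi(\zeta_{(i)}+a_iX)$ to second order for $X=Y_i$ and $X=\Gamma_i$. The
two Taylor polynomials have the same expectation. By \eqref{eq:third}, each expected
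remainder is at most
\[
C|a_i|^3(\delta^{-2}+\kappa q_i),\qquad
q_i=\E\nabla^2H(\zeta_{(i)})[Y_i,Y_i]=\E\nabla^2H(\zeta_{(i)})[\Gamma_i,\Gamma_i].
\]
For $Y_i$ this is immediate. For $\Gamma_i$, condition on $\zeta_{(i)}$ and apply
Cauchy-Schwarz. Gaussian concentration gives $\E e^{20\|\Gamma\|_*}\le C$, and a
nonnegative quadratic form in a centered Gaussian vector has second moment at most
three times its squared mean.

Finally, $\zeta_{(i)}$ is distributed as $s_i\Gamma$ plus an independent vector, where
$s_i^2=\delta^2+\sum_{l<i}a_l^2$. Gaussian integration by parts and the bound on $H'$
give $q_i\le\E\|\Gamma\|_*/s_i\le1/s_i$. Since $\delta\ge1/\kappa\ge|a_i|$, we have
$s_i^2\ge\sum_{l\le i}a_l^2$, and so $\sum_ia_i^2/s_i\le\int_0^1t^{-1/2}\de t=2$.
Summing the remainders proves the lemma.
\end{proof}

\subsection{Reduction to Lemma \ref{lem:clt}}

Take $a_i=\sqrt{mn/(m+n)}\,/m$ for $i\le m$, and $a_i=-\sqrt{mn/(m+n)}\,/n$ for
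$i>m$. These weights are admissible and sum to zero. For a class $\cH$ and i.i.d.\
$z_i\sim P$, define
\begin{align*}
\Delta(\cH)&=W_1\Big(\sup_{h\in\cH}\Big|\sum_ia_i\big(h(z_i)-P(h)\big)\Big|,\
\sup_{h\in\cH}|\G_P(h)|\Big),\\
\Rad(\cH)&=\sup_{a'\text{ admissible}}\E\sup_{h\in\cH}\Big|\sum_i\eps_ia_i'h(z_i)\Big|.
\end{align*}
We must bound $\Delta(\cG_k)=W_1(Z,G^*)$. The classes below are continuously
parametrized by subsets of Euclidean spaces, and suprema may be taken over countable
dense subsets.

Both suprema in $\Delta(\cH)$ have mean at most $2\Rad(\cH)$. For the first, this is
symmetrization. For the second, take $N$ equal weights, let $N\to\infty$, and apply
the central limit theorem and Fatou's lemma to finite subclasses. Both processes are
linear in $h$, which yields the following rule.
\begin{quote}
If each member of $\cH$ differs from a member of $\cH'$ by an element of
$\pm\mathcal D$, and conversely, then
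$|\Delta(\cH)-\Delta(\cH')|\le4\Rad(\mathcal D)$.
\end{quote}
When bounding $\Rad$ we write $(a_i)$ for arbitrary admissible weights.

\paragraph{Step 1: truncation.}
We have $f(x)=f(x\one\{\|x\|\le R\})+f(x\one\{\|x\|>R\})$. By the rule and Theorem
\ref{thm:rad}, discarding the second term changes $\Delta$ by at most
$32(\E_P[F^2\one\{\|x\|>R\}])^{1/2}$. After rescaling, we may therefore assume
$\|x\|\le1$, and must prove
\[
\Delta(\cG_k)\le Ck^2\sigma,\qquad \sigma=n^{-1/13}.
\]
Since $\Rad(\cG_k)\le8$, we always have $\Delta(\cG_k)\le32$. So we may assume that
$k^2\sigma$ is smaller than a suitable absolute constant.

Write $\tilde x=(x,-1)$ and $\theta=(w,b)$, so that
$f_\theta(x)=(\theta^\T\tilde x)_+^k$. Neither supremum changes if $\theta$ ranges
over the convex set $\Theta=\{\|w\|\le1\}\times[0,1]$. Choose coordinates in which
$\E xx^\T$ is diagonal with decreasing entries. Let
$D=\min\{d,\lceil\sigma^{-4}\rceil\}$, and split $x=(u,v)$ and $w=(w_1,w_2)$ after the
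first $D$ coordinates. The trace of $\E xx^\T$ is at most one, so
$\|\E vv^\T\|_{\mathrm{op}}\le\sigma^4$. Bounding the fluctuation in Frobenius norm
gives
\begin{equation}\label{eq:op}
\E\Big\|\sum_ia_i^2v_iv_i^\T\Big\|_{\mathrm{op}}
\le\sigma^4+\Big(\sum_ia_i^4\Big)^{1/2}\le\sigma^4+n^{-1/2}\le2\sigma^4 .
\end{equation}

\paragraph{Step 2: rounding.}
Round the $D+1$ coordinates of $(w_1,b)$ toward zero to multiples of $1/n$, leaving
$w_2$ unchanged. Call the result $\theta^\circ\in\Theta$, and let $\theta_t$ run along
the segment from $\theta^\circ$ to $\theta$. Then
\[
f_\theta(x)-f_{\theta^\circ}(x)
=k\sum_j(\theta-\theta^\circ)_j\int_0^1\tilde x_j\,(\theta_t^\T\tilde x)_+^{k-1}\,\de t,
\]
where $j$ ranges over the rounded coordinates. For each $j$, apply Theorem
\ref{thm:rad} with degree $k-1\ge1$ and weights $a_i\tilde z_{ij}$. This shows that
the differences have $\Rad\le8k(D+1)/n\le Ck\sigma$. From now on $(w_1,b)$ ranges over
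a grid of $K\le(2n+1)^{D+1}$ points.

\paragraph{Step 3: smoothing.}
Let $\phi(t)=t_+^k$ for $t\le1$ and $\phi(t)=1+k(t-1)$ for $t>1$. Then
$f_\theta(x)=\phi(\theta^\T\tilde x)$ and $|\phi'|\le k$. Because $k\ge2$, the
derivative $\phi'$ is $k^2$-Lipschitz. Let
$\mu_\theta=\mathcal N(\theta,\sigma^2I_{d+1})$, and define
\[
f_\theta^\sigma(x)=\int\phi(\vartheta^\T\tilde x)\,\de\mu_\theta(\vartheta).
\]
Then $f_\theta^\sigma(x)-f_\theta(x)=\chi_x(\theta^\T\tilde x)$, where
$\chi_x(t)=\E\phi(t+\sigma\|\tilde x\|\xi)-\phi(t)$ and $\xi$ is standard normal. The
function $\chi_x$ is $2k^2\sigma$-Lipschitz, and $|\chi_x(0)|\le k^2\sigma^2$. Since
$\|\theta\|,\|\tilde x\|\le\sqrt2$, contraction gives
$\Rad(\{f^\sigma_\theta-f_\theta\})\le9k^2\sigma$.

\paragraph{Step 4: linearization.}
For $\vartheta=(\omega_1,\omega_2,c)\in\R^{d+1}$, put $s=\omega_1^\T u-c$ and
$t=\omega_2^\T v$. The remainder
\[
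r_\vartheta(x)=\phi(s+t)-\phi(s)-\phi'(s)t
\]
satisfies $|r_\vartheta(x)|\le k^2t^2/2$. Define
$\tilde f_\theta=f_\theta^\sigma-\int r_\vartheta\,\de\mu_\theta(\vartheta)$. To bound
the difference, let
\[
X_\vartheta=\sum_i\eps_ia_ir_\vartheta(z_i),\qquad
V_\vartheta=\sum_ia_i^2r_\vartheta(z_i)^2,\qquad
\Xi=\int2\cosh(\lambda X_\vartheta)\,e^{-\lambda^2V_\vartheta/2}\,\de\mu_0(\vartheta),
\]
where $\lambda>0$. The inequality $\cosh y\le e^{y^2/2}$ gives $\E\Xi\le2$.

The Donsker-Varadhan inequality states that
$\int g\,\de\mu_\theta\le\mathrm{KL}(\mu_\theta\|\mu_0)+\log\int e^g\,\de\mu_0$. Here
$\mathrm{KL}(\mu_\theta\|\mu_0)=\|\theta\|^2/(2\sigma^2)\le\sigma^{-2}$. Taking
$g=\pm\lambda X_\vartheta-\lambda^2V_\vartheta/2$, we obtain, for all $\theta\in\Theta$
at once,
\[
\Big|\int X_\vartheta\,\de\mu_\theta\Big|
\le\frac\lambda2\int V_\vartheta\,\de\mu_\theta+\frac{\sigma^{-2}+\log\Xi}\lambda .
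\]
Under $\mu_\theta$, the variable $t$ is normal with mean $w_2^\T v\in[-1,1]$ and
variance at most $\sigma^2$. Its fourth moment is at most $8((w_2^\T v)^2+3\sigma^4)$.
Hence \eqref{eq:op} gives $\E\sup_\theta\int V_\vartheta\,\de\mu_\theta\le10k^4\sigma^4$.
With $\lambda=1/(k^2\sigma^3)$ and $\E\log\Xi\le\log2$, we conclude that
\[
\Rad(\{f_\theta^\sigma-\tilde f_\theta\})\le7k^2\sigma .
\]

\paragraph{Step 5: the linearized class.}
By the rule and Steps 2--4, it remains to bound $\Delta(\{\tilde f_\theta\})$ with
$(w_1,b)$ on the grid. Under $\mu_\theta$ the variables $s$ and $t$ are independent,
and the law of $s$ does not involve $w_2$. So at the $j$th grid point,
\[
\tilde f_\theta(x)=\psi_j^0(x)+w_2^\T\psi_j^1(x),\qquad
\psi_j^0(x)=\int\phi(s)\,\de\mu_\theta,\qquad
\psi_j^1(x)=v\int\phi'(s)\,\de\mu_\theta .
\]
Here $|\psi_j^0|\le3k$ and $\|\psi_j^1\|\le k$. The vector $w_2$ ranges over the full
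ball of radius $\lambda_j=(1-\|w_1\|^2)^{1/2}$.

Let $Y_i$ be the vector $(\psi_j^0(z_i),\lambda_j\psi_j^1(z_i))_{j\le K}$ minus its
mean, and let $\Gamma$ be its Gaussian counterpart. Maximizing over $w_2$ shows that
the two suprema in $\Delta(\{\tilde f_\theta\})$ are $\|\sum_ia_iY_i\|_*$ and, in law,
$\|\Gamma\|_*$. We have $\|Y_i\|_*\le8k$ and
\[
\E\|\Gamma\|_*\le2\Rad(\{\tilde f_\theta\})\le2(8+16k^2\sigma)\le48 .
\]
Apply Lemma \ref{lem:clt} to $Y_i/(24k)$ with $\delta=\sigma$. Since
$\sigma^{-6}=n^{6/13}$, we have $\kappa\le C\sigma^{-5}\log n\le C\sigma\sqrt n$, which
is at most $\sqrt n$ because $\sigma$ is small. Also $\sigma^{-2}\le\sigma\sqrt n$. The
lemma gives $\Delta(\{\tilde f_\theta\})\le Ck\sigma$, and the first assertion of the
theorem follows.

For the second assertion, use $\E[\|x\|^{2k}\one\{\|x\|>R\}]\le M^pR^{2k-p}$ and take
$R=Mn^{2/(13p)}$. \qed

\section{Proof of Theorem \ref{thm:relu}}\label{app:relu}

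With probability tending to one, the $2n$ observations are orthonormal. On this
event, Cauchy-Schwarz shows that both sample means of every $f\in\cG_1$ lie in
$[0,n^{-1/2}]$. The choice $w=n^{-1/2}\sum_ix_i$, $b=0$ attains a difference of
$n^{-1/2}$. Thus $T=n^{-1/2}$ and $Z=1/\sqrt2$.

Let $g_j^\pm$, $j\le d$, be independent standard normals with average $\bar g$. We can
realize the Gaussian process as
\[
\G_P(f)=(2d)^{-1/2}\sum_{j,\pm}(g_j^\pm-\bar g)f(\pm e_j).
\]
The vector $(f(\pm e_j))_{j,\pm}$ is nonnegative, has norm at most one, and has at most
one nonzero entry for each $j$. Every such vector of norm one arises with $b=0$.
Therefore
\[
\sup_{f\in\cG_1}\G_P(f)
=\Big(\frac1{2d}\sum_j\big(\max\{g_j^+,g_j^-\}-\bar g\big)_+^2\Big)^{1/2}
\to\Big(\frac12\,\E\max\{g_1^+,g_1^-,0\}^2\Big)^{1/2}
\]
in probability. By symmetry the same limit holds for $-\G_P$. Finally, polar
coordinates give
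\[
\E\max\{g_1^+,g_1^-,0\}^2=1-\E\big(\min\{g_1^+,g_1^-\}\big)_+^2
=1-\frac2\pi\int_0^{\pi/4}\sin^2t\,\de t=\frac34+\frac1{2\pi},
\]
which identifies the limit of $G^*$. \qed

\end{document}
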